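# Prediction-aware Learning with Infinitely Many States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prediction-aware model of Capitaine et al. (2025), the costs of a repeated game depend on a state of nature that each agent predicts before moving. With $m$ states and at most $L$ wrong predictions per agent, their dynamics have individual regret of order $(m+L)^{3/4}T^{1/4}$. We let the state range over an arbitrary metric space and give uncoupled dynamics whose regret against Lipschitz policies is $\widetilde O(M+L)$ in every general-sum game with Lipschitz costs. Here $M\le m$ is an entropy integral of the visited states, and $L$ now bounds the sum of *squared* prediction errors. For fixed numbers of agents and actions, this is minimax optimal up to logarithms. On $[0,1]^d$ with exact predictions, the regret is polylogarithmic for $d\le2$ and $\widetilde\Theta(T^{1-2/d})$ for $d\ge3$, whereas the optimal rate against arbitrary opponents is $T^{\max\{1/2,\,1-1/d\}}$. For finitely many states we also prove a bound that does not depend on $T$.

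## 1 Introduction.

Agents who learn against one another can have much smaller regret than agents who face an adversary. In a static game with $J$ agents and $K$ actions, the best individual regret has fallen from order $T^{1/4}$ (Syrgkanis et al., 2015) to polylogarithmic (Daskalakis et al., 2021), and recently to a constant (Liu et al., 2026; Abbadi et al., 2026). The best known bound is $O(\sqrt J\ln K)$ (Soleymani and Piliouras, 2026; Ha and Luo, 2026).

Capitaine et al. (2025) carried this acceleration over to games that change in a predictable way. Suppose that the state of nature takes $m$ values and that each agent mispredicts it at most $\overline L_T$ times. If $T=\Omega(J^2\overline L_T)$, their algorithm POMWU, tuned with $\overline L_T$, has individual regret

$$O\big([\ln K\,(\overline L_T+m)]^{3/4}\,T^{1/4}J^{1/2}\big).\tag{1}$$

This bound treats two nearby states as unrelated, and a nearly correct prediction as wrong. It is therefore vacuous for continuous states, a case that they leave open. We ask:

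> How fast can agents learn when states never repeat and predictions are never exact?

**Contributions.**

- We introduce CHOP (chained optimistic projection), a deterministic uncoupled algorithm for states in any metric space. Its individual regret in self-play is $\widetilde O(M_T+\overline L_T)$, where $M_T$ is an effective number of states and $\overline L_T$ is a sum of squared errors (Theorem 1). In the setting of (1), these are exactly the number of visited states and the number of mispredictions. The algorithm needs to know neither. Without retuning, it also has the optimal rate on $[0,1]^d$, up to logarithms, against arbitrary opponents (Corollary 3).
- We show that the dependence on both quantities is optimal up to logarithms (Theorem 3).
- Theorem 1 has a factor polynomial in $J$, $K$ and $\log T$. For finitely many states, a simpler algorithm has regret $O(\sqrt J(m\ln K+\overline L_T))$, which improves (1) with no loss in any parameter (Theorem 2).

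**Additional related works.** Sessa et al. (2021) and Maddux and Kamgarpour (2024) study games with continuous contexts, revealed before play, and Lipschitz policies. They build on the discretization of Hazan and Megiddo (2007), whose rate in dimension $d$ is $T^{(d+1)/(d+2)}$. Chaining gives the adversarial minimax rate, which is $T^{1-1/d}$ for $d\ge2$ (Cesa-Bianchi et al., 2017; see also Gaillard and Gerchinovitz, 2015; Liautaud et al., 2024). We know of no earlier self-play guarantee that beats this rate. Entropy integrals similar to $M_T$ appear in realizable online regression (Doron-Arad et al., 2026).

With finitely many states, one can keep a separate learner for each state (Capitaine et al., 2025; Xia et al., 2026). A misprediction is then a corruption in the sense of Tsuchiya et al. (2024), and running their dynamics in each state would already give $\widetilde O(m+\overline L_T)$. Theorem 2 sharpens this by adapting the static techniques of Soleymani and Piliouras (2026) and Ha and Luo (2026). Our main contribution is Theorem 1, in which learning is shared between states.

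**Organization.** Section 2 defines the model. Section 3 presents the algorithm and its guarantees, and Section 4 the lower bounds. All proofs are in the appendices.

**Example 1.** Let the state be a pair of weather measurements in $[0,1]^2$. Suppose that no state occurs twice, and that predictions in round $t$ have a nonzero error of at most $t^{-1/2}$. Then (1) is linear in $T$. Rounding to a grid of mesh $\varepsilon$, at a constant cost per cell and a cost $\varepsilon$ per round, gives a bound $\varepsilon^{-2}+\varepsilon T\ge T^{2/3}$. Adversarial guarantees cannot go below $\sqrt T$. In contrast, $M_T$ and the sum of squared errors are both $O(\log T)$, so Theorem 1 gives polylogarithmic regret against Lipschitz policies.

## 2 Model.

**Notation.** Throughout, $J,K,T\ge2$ and
$$h=1+\lceil\log_2(KT)\rceil .$$
We write $\Delta_K$ for the simplex, $x[a]$ for a coordinate, $\|\cdot\|$ for the Euclidean norm and $\mathrm{Proj}$ for Euclidean projection. The symbol $\lesssim$ hides absolute constants only, while $\widetilde O$ also hides factors polynomial in $J$, $K$ and $\log T$.

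**Setting.** States lie in a metric space $(\mathcal Z,\rho)$ with $\rho\le1$. Agent $j\in[J]$ has action set $[K]$ and an unknown cost $c^j(\mathbf a,z)$, for $\mathbf a\in[K]^J$ and $z\in\mathcal Z$. Costs extend to distributions by expectation.

**Assumption 1.** For all $j,\mathbf a,z,z'$, we have $|c^j(\mathbf a,z)|\le1$ and $|c^j(\mathbf a,z)-c^j(\mathbf a,z')|\le2\rho(z,z')$.

In round $t\in[T]$, agent $j$ receives a private prediction $\hat Z^j_t\in\mathcal Z$ and plays $w^j_t\in\Delta_K$. Let $\mathbf w_t=\bigotimes_jw_t^j$. The agent then observes the state $Z_t$ and the cost vector
$$\ell^j_t=\big(c^j(a,\mathbf w^{-j}_t,Z_t)\big)_{a\in[K]}.$$
States and predictions are arbitrary and may be chosen adaptively.

For $S\subset\mathcal Z$, let $N(S,r)$ be the largest number of points of $S$ at pairwise distances greater than $r$. Define

$$M_T=\int_0^1 2r\,N(\{Z_1,\dots,Z_T\},r)\,dr,\qquad L^j_T=\sum_{t\le T}\rho(\hat Z^j_t,Z_t)^2,\qquad \overline L_T=\max_jL^j_T.$$

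The quantity $M_T$ lies between $1$ and the number of distinct visited states.

**Regret.** Let $\Pi$ be the set of maps $\pi:\mathcal Z\to\Delta_K$ with $\|\pi(z)-\pi(z')\|\le2\rho(z,z')$. The contextual regret of agent $j$ is

$$\mathcal R^j_T=\sup_{\pi\in\Pi}\sum_{t\le T}\langle\ell^j_t,\;w^j_t-\pi(Z_t)\rangle .$$

**Remark 1.** The model of Capitaine et al. (2025) is covered by the discrete metric $\rho(z,z')=\mathbf 1\{z\ne z'\}$ on $m$ points. Both Lipschitz conditions then hold automatically. Hence $\mathcal R_T^j$ is their regret against *all* policies, $M_T\le m$, and $L^j_T$ counts mispredictions. Their feedback determines $\ell_t^j$, and we do not need their assumption that costs are linear in $z$. In a normed space, other Lipschitz constants are handled by taking $\rho(z,z')=\min\{1,\Lambda\|z-z'\|\}$.

**Equilibrium.** A map $\nu$ from states to distributions on $[K]^J$ is an *$\varepsilon$-contextual coarse correlated equilibrium* if, for all $j$ and all $\pi\in\Pi$,

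$$\frac1T\sum_{t\le T}\big[c^j(\nu(Z_t),Z_t)-c^j(\pi(Z_t)\otimes\nu^{-j}(Z_t),Z_t)\big]\le\varepsilon .$$

This is the definition of Sessa et al. (2021), with deviations in $\Pi$. For a visited state $z$, let $\hat\nu_T(z)$ be the average of $\mathbf w_t$ over the rounds with $Z_t=z$.

**Social welfare.** Let $C=\sum_jc^j$. Following Roughgarden (2015), the game is *$(\delta,\mu)$-smooth*, with $\delta>0$ and $\mu<1$, if for all $\mathbf a,\mathbf a_\star,z$,
$$\sum_jc^j(a_\star^j,\mathbf a^{-j},z)\le\delta C(\mathbf a_\star,z)+\mu C(\mathbf a,z).$$
Let $C^\star$ be the infimum of $T^{-1}\sum_tC(\nu(Z_t),Z_t)$ over maps $\nu$ whose marginals lie in $\Pi$. For the discrete metric, this is the unrestricted optimum. The usual reductions to regret apply.

**Proposition 1.** *The map $\hat\nu_T$ is an $\varepsilon$-contextual coarse correlated equilibrium with $\varepsilon=\max_j\mathcal R^j_T/T$. If the game is $(\delta,\mu)$-smooth, then*
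$$\frac1T\sum_tC(\mathbf w_t,Z_t)\le\frac{\delta}{1-\mu}C^\star+\frac{\sum_j\mathcal R^j_T}{(1-\mu)T}.$$

## 3 Prediction-aware learning in metric spaces.

An optimistic learner (Rakhlin and Sridharan, 2013) needs a good forecast of its next cost vector. The obvious forecast is the vector seen at the last similar state. But that visit may be old, and the opponents have kept learning from other states since then. We therefore control how much policies move at every time scale.

For an integer $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit set to zero. The *dyadic variation* of a sequence $f=(f_0,\dots,f_{T-1})$ with $f_0=0$ is the norm

$$\|f\|_D=\Big(\sum_{t=1}^{T-1}\|f_t-f_{t^-}\|^2\Big)^{1/2}.$$

Let $A(t)=\{t,t^-,(t^-)^-,\dots\}\setminus\{0\}$, which has at most $h$ elements. Then

$$f_t=\sum_{s\in A(t)}(f_s-f_{s^-}),\qquad\text{so}\qquad\|f_t\|\le\sqrt h\,\|f\|_D .\tag{2}$$

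**Algorithm.** We describe one agent and drop the superscript $j$. The algorithm has three components.

*Units.* The dyadic intervals are the integer intervals $((i-1)2^k,i2^k]\subset(0,2^{h-1}]$. Each round lies in exactly $h$ of them. A *unit* receives inputs $g_1,g_2,\ldots\in\mathbb R^K$. With $\epsilon=1/(hT^2)$ and $I$ ranging over the dyadic intervals, its output $p_t$ is defined by

$$S_t(I)=\sum_{s\in I,\,s\le t}g_s,\qquad Q_t=\Big(\epsilon^2+\sum_I\|S_t(I)\|^2\Big)^{1/2},\qquad p_t=-\frac1{Q_t}\sum_{I\ni t+1}S_t(I).$$

This is the Euclidean potential of Blackwell (1956), applied to dyadic intervals as in strongly adaptive learning (Daniely et al., 2015).

*Nets and weights.* For $0\le k<h$, let $r_k=(8h)^{-k}$. The agent keeps a list $\mathcal C_k$ of centres. A prediction is appended to $\mathcal C_k$ whenever no current member is within distance $r_k$ of it. Thus $\mathcal C_0=\{\hat Z_1\}$. For $x\in\mathcal C_k$, set

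$$q_{k,x}(z)=\exp\big(-2h\,(\rho(z,x)/r_k-1)_+\big),\qquad\varphi_{k,x}(z)=q_{k,x}(z)\prod_{x'\text{ before }x\text{ in }\mathcal C_k}\big(1-q_{k,x'}(z)\big).$$

These weights average the random ball carving of Bartal (1996), in the spirit of Lee and Naor (2005).

There is a root unit with weight $\psi\equiv1$. There is also one unit $\omega=(k,x,x')$ for each $k\ge1$, $x\in\mathcal C_k$ and $x'\in\mathcal C_{k-1}$, with weight
$$\psi_\omega(z)=8r_{k-1}\,\varphi_{k,x}(z)\,\varphi_{k-1,x'}(z).$$
All units use the global clock, with zero inputs before their creation. Together they define the *reference policy*
$$Y_t(z)=\sum_\omega\psi_\omega(z)\,p_{\omega,t}\in\mathbb R^K .$$

*Forecaster.* The parent of $x\in\mathcal C_k$, $k\ge1$, is the first member of $\mathcal C_{k-1}$ within distance $r_{k-1}$ of $x$. Let $x_{h-1}(t)$ be the first member of $\mathcal C_{h-1}$ within distance $r_{h-1}$ of $\hat Z_t$, and let $x_{k-1}(t)$ be the parent of $x_k(t)$. The features active in round $t$ are
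$$F_t=\{(k,x_k(t),s):\ 0\le k<h,\ s\in A(t-1)\}.$$
Each feature $\iota$ has a coefficient $\theta_\iota\in\mathbb R^K$, initially zero. It is trained by the Widrow–Hoff rule (see Cesa-Bianchi et al., 1996).

**Algorithm 1 (CHOP).** For $t=1,\dots,T$:

1. Receive $\hat Z_t$, update the lists and create the new units.
2. Set $y_t=Y_{t-1}(\hat Z_t)$ and $\tilde\ell_t=\sum_{\iota\in F_t}\theta_\iota$. Clip $\tilde\ell_t$ to $[-1,1]^K$ to obtain $\hat\ell_t$.
3. Set $b_t=\sum_kr_k^2|\mathcal C_k|+\sum_{s<t}\rho(\hat Z_s,Z_s)^2$ and $B_t=2^{21}h^5\,2^{\lceil\log_2b_t\rceil}$.
4. Set $U_t=4K+\sum_{s<t:\,B_s=B_t}(\|v_s\|^2+\|e_s\|^2)$ and $\lambda_t=\frac12\sqrt{U_t/B_t}$.
5. Play $w_t=\mathrm{Proj}_{\Delta_K}(y_t-\hat\ell_t/\lambda_t)$.
6. Observe $Z_t$ and $\ell_t$. Set $e_t=\ell_t-\hat\ell_t$ and $v_t=\lambda_t(y_t-w_t)+e_t$.
7. Feed $\psi_\omega(\hat Z_t)v_t$ to each unit $\omega$. Add $(\ell_t-\tilde\ell_t)/h^2$ to $\theta_\iota$ for each $\iota\in F_t$.

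There are at most $hT^2$ units, so each round takes time polynomial in $K$ and $T$. Handling constraints through a surrogate cost, here $v_t$, follows Cutkosky and Orabona (2018). Step 4 slows down an agent who is gaining from optimism, an idea due to Soleymani et al. (2025).

**Regret and stability analysis.** Let $E=\sum_t\|e_t\|^2$ be the total forecast error. The next result takes the place of the usual RVU inequality (Syrgkanis et al., 2015). It bounds the regret in terms of $E$, and shows that play stays close to a regular reference policy whatever the opponents do.

**Proposition 2.** *For arbitrary vectors $\ell_t\in[-1,1]^K$, an agent $j$ using Algorithm 1 satisfies:*

*(a)* $\mathcal R^j_T\lesssim h^{5/2}\sqrt{(M_T+L^j_T)(K+E)}$;

*(b)* $\sum_t\|w_t-Y_{t-1}(Z_t)\|^2\lesssim h^7(M_T+L^j_T)$;

*(c) for all $z,z'\in\mathcal Z$ and $t<T$,*
$$\|Y(z)\|_D\lesssim h^2,\qquad\|Y(z)-Y(z')\|_D\lesssim h^5\rho(z,z'),\qquad\|Y_t(z)-Y_t(z')\|\lesssim h^{7/2}\rho(z,z').$$

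Property (c) survives composition with the game. An agent's cost vectors are therefore close to a combination of its features with small coefficients, and the forecaster can learn them. The agents need no common net.

**Proposition 3.** *Under Assumption 1, if all agents use Algorithm 1, then the forecast error of each agent satisfies $E\lesssim(JK)^4h^{15}(M_T+\overline L_T)$.*

**Equilibrium.** Inserting Proposition 3 into Proposition 2(a) gives our main result.

**Theorem 1.** *Under Assumption 1, if all agents use Algorithm 1, then for every $j$,*
$$\mathcal R^j_T\lesssim(JK)^2h^{10}\sqrt{(M_T+L^j_T)(M_T+\overline L_T)}\le(JK)^2h^{10}\,(M_T+\overline L_T).$$

The errors of the other agents enter only through a square root. By Proposition 1, $\hat\nu_T$ is an $\widetilde O((M_T+\overline L_T)/T)$-contextual coarse correlated equilibrium.

**Corollary 1.** *If $\mathcal Z=[0,1]^d$ with the sup-norm distance, then under the conditions of Theorem 1,*
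$$\mathcal R^j_T=\begin{cases}\widetilde O(1+\overline L_T)&\text{if }d\le2,\\ \widetilde O(T^{1-2/d}+\overline L_T)&\text{if }d\ge3.\end{cases}$$
*The hidden factors do not depend on $d$.*

For finitely many states, the factor $(JK)^2h^{10}$ can be avoided. Algorithm 2, given in Appendix B, keeps one learner per state and needs to know neither $T$ nor the number of mispredictions.

**Theorem 2.** *Let $\mathcal Z$ consist of $m$ points with the discrete metric, and let Assumption 1 hold. If all agents use Algorithm 2, then for every $j$ and $T$,*
$$\mathcal R^j_T\lesssim m\sqrt J\ln K+L^j_T+\frac1{\sqrt J}\sum_iL^i_T\lesssim\sqrt J\,(m\ln K+\overline L_T).$$

Put $X=\ln K\,(\overline L_T+m)$. The bound (1) is nontrivial only if $X\lesssim T$, and Theorem 2 then improves it by a factor of order at least $(T/X)^{1/4}$. For $m=1$, it matches the best known static bound.

**Social welfare.** Combining Proposition 1 with the two theorems gives the following.

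**Corollary 2.** *In a $(\delta,\mu)$-smooth game, the average social cost is at most $(\delta C^\star+R/T)/(1-\mu)$. Here $R=\widetilde O(M_T+\overline L_T)$ in the setting of Theorem 1, and $R\lesssim mJ^{3/2}\ln K+\sqrt J\sum_jL_T^j$ in the setting of Theorem 2.*

For POMWU, the corresponding bound is $R=O(mJ^2\ln K+J\ln K\sum_jL^j_T)$.

**Robustness.** Since $E\le4KT$ always holds, Proposition 2(a) also covers arbitrary opponents.

**Corollary 3.** *Whatever the other agents play, an agent using Algorithm 1 has $\mathcal R^j_T\lesssim h^{5/2}\sqrt{KT(M_T+L^j_T)}$.*

On $[0,1]^d$ with exact predictions, this is $\widetilde O(T^{\max\{1/2,\,1-1/d\}})$, the adversarial minimax rate.

## 4 Lower bounds.

Let $N^*(r)=\min\{T,N(\mathcal Z,r)\}$ and $M^*_T=\int_0^12rN^*(r)\,dr$. Every sequence of states has $M_T\le M_T^*$.

**Theorem 3.** *Fix $(\mathcal Z,\rho)$ and any learning rules, possibly randomized.*

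*(a) For each $r\in(0,1)$, there are a game satisfying Assumption 1 and a sequence of exactly predicted states for which*
$$\mathbb E\,\mathcal R^1_T\ge r^2(N^*(r)-1)/2.$$
*The supremum of the right side over $r$ is at least $(M^*_T-2)/(2\ln T)$.*

*(b) Suppose that $\mathcal Z$ contains two points at distance $r$. Let $n=T$, or let $n\le T$ be arbitrary if $r=1$. There are a game satisfying Assumption 1, states and predictions with $M_T\le2$, $\overline L_T\le nr^2$ and $\mathbb E\,\mathcal R^1_T\ge nr^2/2$.*

Suppose that $\mathcal Z$ has two points at distance $1$, and let $1\le L\le T$. By Theorems 1 and 3, the minimax individual regret $\mathcal R^*$ over instances with $\overline L_T\le L$ satisfies

$$\frac{M_T^*+L}{\ln T}\lesssim\mathcal R^*\lesssim(JK)^2h^{10}(M^*_T+L).$$

On $[0,1]^d$, the choice $r=T^{-1/d}$ in (a) gives the lower bound $T^{1-2/d}/4$.

## 5 Conclusion

Fast learning in a changing game requires neither recurring states nor exact predictions. Up to logarithms, the optimal regret is the effective number of states plus the sum of squared prediction errors.

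Three questions remain open. Theorem 1 is polynomial in $K$, and we do not know whether the logarithmic dependence of Theorem 2 extends to metric spaces. Our results concern external regret, and swap regret would need a further argument. Finally, Theorem 3(a) uses general Lipschitz costs and vector feedback. It does not exclude better rates for linear costs with the richer matrix feedback of Capitaine et al. (2025).

## A Technical lemmas.

**Notation.** The analysis is carried out on a fixed run. Unless stated otherwise, $\mathcal C_k$ denotes the final list. We write $\rho_t=\rho(\hat Z_t,Z_t)$.

A *phase* $P$ is a maximal interval of rounds on which the nondecreasing sequence $B_t$ takes a constant value $B_P$. We set $V_P=\sum_{t\in P}\|v_t\|^2$.

We use the facts $r_{h-1}\le1/T$, $1\le b_t\le3T$ and $\sum_{s\le t}\rho_s^2\le b_t$. We also use the standard inequality, for $a_t\ge0$ and with $0/0=0$,

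$$\sum_t\frac{a_t}{\sqrt{a_1+\dots+a_t}}\le2\Big(\sum_ta_t\Big)^{1/2}.\tag{3}$$

**Lemma 1 (units).** *For any inputs, $p_0=0$ and $\|p_t\|\le\sqrt h$. For every $u$ with $\|u\|\le1$,*
$$\sum_{t\le T}\langle g_t,p_{t-1}-u\rangle\le\epsilon+4h\Big(\sum_{t\le T}\|g_t\|^2\Big)^{1/2}.$$
*Moreover, $\|p\|_D^2\le4h^3\ln\big(1+hT^2\max_t\|g_t\|^2/\epsilon^2\big)$.*

*Proof.* The bound on $\|p_t\|$ is Cauchy–Schwarz.

*Regret.* Fix $t$. Put $\alpha=-\langle p_{t-1},g_t\rangle$, $\beta=\sqrt h\|g_t\|\ge|\alpha|$ and $X=Q_{t-1}+\alpha$. Then
$$Q_t^2=Q_{t-1}^2+2Q_{t-1}\alpha+\beta^2=X^2+\beta^2-\alpha^2 .$$
If $X\ge0$, then $Q_t-X\le\beta^2/Q_t$. If $X<0$, then $|X|\le|\alpha|$, so $|X|\le Q_t\le\beta$ and $Q_t-X\le2Q_t\le2\beta^2/Q_t$. In both cases,
$$Q_t-Q_{t-1}+\langle p_{t-1},g_t\rangle\le2h\|g_t\|^2/Q_t .$$
The singleton intervals give $Q_t^2\ge\sum_{s\le t}\|g_s\|^2$, and the longest interval gives $Q_T\ge\|\sum_tg_t\|$. Summing over $t$ and using (3) and $Q_0=\epsilon$ proves the regret bound.

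*Variation.* Let $W_t=\epsilon^2+\sum_{I\subset(0,t]}\|S_t(I)\|^2$. This sequence is nondecreasing, and $W_t\le Q_t^2$. Fix $1\le t<T$. The interval $I_t=(t^-,t]$ is dyadic and is the left half of its parent. Put $\gamma^2=W_t-W_{t^-}$, so that $\sum_{I\subset I_t}\|S_t(I)\|^2\le\gamma^2$.

The intervals that strictly contain $I_t$ contain both $t^-+1$ and $t+1$. Any other interval containing $t+1$ starts at $t+1$, and any other interval containing $t^-+1$ starts at $t^-+1$. Hence only the strict ancestors of $I_t$ contribute to $p_t$ and $p_{t^-}$. There are at most $h-1$ of them, and between times $t^-$ and $t$ each of their sums changes by $S_t(I_t)$. Therefore
$$\|Q_tp_t-Q_{t^-}p_{t^-}\|\le h\gamma,\qquad|Q_t-Q_{t^-}|^2\le\sum_I\|S_t(I)-S_{t^-}(I)\|^2\le h\gamma^2 .$$
Since $\|p_{t^-}\|\le\sqrt h$, we get $Q_t\|p_t-p_{t^-}\|\le2h\gamma$. Thus
$$\|p_t-p_{t^-}\|^2\le4h^2\,\frac{W_t-W_{t^-}}{W_t}\le4h^2\sum_{s\in I_t}\ln\frac{W_s}{W_{s-1}} .$$
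The intervals $I_t$ are distinct, so each $s$ lies in at most $h$ of them. Sum over $t$ and use $W_T\le\epsilon^2+hT^2\max_t\|g_t\|^2$. ∎

**Lemma 2 (weights).** *Fix a level $k$. Sums below are over $x\in\mathcal C_k$.*

*(a) We have $\sum_x\varphi_{k,x}(z)\le1$. At $z=\hat Z_t$ the sum equals $1$, and centres appended after round $t$ have weight zero. If $\rho(z,x)>2r_k$, then $\varphi_{k,x}(z)\le T^{-2}$.*

*(b)* $\sum_x|\varphi_{k,x}(z)-\varphi_{k,x}(z')|\le4h\rho(z,z')/r_k$.

*(c) If $S\subset\mathcal Z$ has diameter at most $s$, then $\sum_x\sup_{z\in S}\varphi_{k,x}(z)\le\exp(2hs/r_k)$.*

*Proof.* Drop the index $k$. Part (a) follows from the identity $\sum_x\varphi_x=1-\prod_x(1-q_x)$, from $\exp(-2h)\le T^{-2}$, and from the fact that some centre present in round $t$ has $q_x(\hat Z_t)=1$.

Let $\overline q_x$ and $\underline q_x$ be the supremum and infimum of $q_x$ on $S$. Let $\overline\varphi$ and $\underline\varphi$ be the weights built from these numbers by the same product formula. With $\vartheta=\exp(-2hs/r_k)$, we have $\underline q_x\ge\vartheta\overline q_x$. Hence, for $z\in S$,
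$$\vartheta\,\overline\varphi_x\le\underline q_x\prod_{x'\text{ before }x}(1-\overline q_{x'})\le\varphi_x(z)\le\overline q_x\prod_{x'\text{ before }x}(1-\underline q_{x'})\le\underline\varphi_x/\vartheta .$$
The upper bound proves (c).

The identity above also gives $\sum_x\varphi_x(z)\le\sum_x\overline\varphi_x\le1$. With the lower bound, this shows $\sum_x|\varphi_x(z)-\vartheta\overline\varphi_x|\le1-\vartheta\le2hs/r_k$. Taking $S=\{z,z'\}$ proves (b). ∎

**Lemma 3 (size of the nets).** $b_T\le6M_T+18L^j_T$.

*Proof.* Write $N(r)=N(\{Z_1,\dots,Z_T\},r)$. The members of $\mathcal C_k$ are predictions more than $r_k$ apart. Those with error at most $r_k/4$ come from states more than $r_k/2$ apart. Thus
$$|\mathcal C_k|\le N(r_k/2)+\#\{t:\rho_t>r_k/4\}.$$
The intervals $[r_k/4,r_k/2]$ are disjoint, and the integral of $2rN(r)$ over the $k$-th is at least $\frac3{16}r_k^2N(r_k/2)$. So $\sum_kr_k^2N(r_k/2)\le6M_T$. Finally, $\sum_kr_k^2\,\mathbf 1\{r_k<4\rho_t\}\le17\rho_t^2$ for each $t$. ∎

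**Lemma 4 (chaining).** *For every $\pi\in\Pi$,*
$$\sum_t\langle v_t,y_t-\pi(Z_t)\rangle\le1+\sum_P\sqrt{B_PV_P}.$$

*Proof.* We first represent $\pi$ by the units. Give the root the vector $u_\omega=\pi(\hat Z_1)$. For $\omega=(k,x,x')$, let $u_\omega=(\pi(x)-\pi(x'))/(8r_{k-1})$ if $\rho(x,x')\le4r_{k-1}$, and $u_\omega=0$ otherwise. All these vectors have norm at most $1$.

Fix $z=\hat Z_t$ and put $\pi_k=\sum_x\varphi_{k,x}(z)\pi(x)$. By Lemma 2(a), $\pi_0=\pi(\hat Z_1)$ and
$$\pi_k-\pi_{k-1}=\sum_{x,x'}\varphi_{k,x}(z)\varphi_{k-1,x'}(z)\,(\pi(x)-\pi(x')).$$
At level $k$, the centres farther than $2r_k$ from $z$ have total weight at most $1/T$. Hence the pairs with $\rho(x,x')>4r_{k-1}$ have total weight at most $2/T$. Also $\|\pi_{h-1}-\pi(z)\|\le4r_{h-1}+2/T\le6/T$. Summing over levels,
$$\Big\|\pi(Z_t)-\sum_\omega\psi_\omega(\hat Z_t)u_\omega\Big\|\le2\rho_t+5h/T .$$

Apply Lemma 1 to each of the at most $hT^2$ units, and split each square root over the phases. The left side of the lemma is then at most
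$$1+\sum_P\Big[4h\sum_\omega\Big(\sum_{t\in P}\psi_\omega(\hat Z_t)^2\|v_t\|^2\Big)^{1/2}+\sum_{t\in P}\|v_t\|\,(2\rho_t+5h/T)\Big].\tag{4}$$

Fix a phase $P$ with last round $\tau$, and let $n_k$ be the size of $\mathcal C_k$ in that round. For $k\ge1$, set
$$s_{x,x'}=\sup\{\varphi_{k-1,x'}(z):\rho(z,x)\le2r_k\}.$$
Lemma 2(c) gives $\sum_{x'}s_{x,x'}\le\exp(8hr_k/r_{k-1})\le3$. Lemma 2(a) gives $\varphi_{k,x}\varphi_{k-1,x'}\le s_{x,x'}\varphi_{k,x}+T^{-2}$. There are at most $T^2$ pairs at level $k$, so their contribution to the sum over $\omega$ in (4) is at most
$$8r_{k-1}\Big[3\sum_x\Big(\sum_{t\in P}\varphi_{k,x}(\hat Z_t)^2\|v_t\|^2\Big)^{1/2}+\sqrt{V_P}\Big]\le8r_{k-1}(3\sqrt{n_k}+1)\sqrt{V_P}\le256h\,r_k\sqrt{n_kV_P}.$$
The first inequality is Cauchy–Schwarz, since at most $n_k$ centres have nonzero weight during $P$. The root obeys the last bound with $k=0$.

Now $\sum_kr_k\sqrt{n_k}\le\sqrt{hb_\tau}$, and the last sum in (4) is at most $(2\sqrt{b_\tau}+5h)\sqrt{V_P}$. The bracket in (4) is therefore at most $(1024h^{5/2}+7h)\sqrt{b_\tau V_P}\le\sqrt{B_PV_P}$. ∎

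**Lemma 5 (forecaster).** *Let $G_0=0,G_1,\dots,G_{T-1}$ be maps from $\mathcal Z$ to $\mathbb R^K$. Suppose that $\|G(z)\|_D\le\Lambda$ and $\|G(z)-G(z')\|_D\le\Lambda\rho(z,z')$ for all $z,z'$. Then*
$$E\lesssim h^4\Lambda^2b_T+\sum_t\|\ell_t-G_{t-1}(Z_t)\|^2 .$$

*Proof.* For $x\in\mathcal C_k$, let $f=G(x)-G(\text{parent of }x)$ if $k\ge1$, and $f=G(x)$ if $k=0$. Set $\theta^*_{k,x,s}=f_s-f_{s^-}$. Then
$$\|\theta^*\|^2\le\Lambda^2\Big(1+\sum_{k\ge1}r_{k-1}^2|\mathcal C_k|\Big)\le64h^2\Lambda^2b_T .$$
By (2) and telescoping over levels, $\sum_{\iota\in F_t}\theta^*_\iota=G_{t-1}(x_{h-1}(t))$. By (2) again, the residual $\xi_t=\ell_t-\sum_{\iota\in F_t}\theta_\iota^*$ satisfies
$$\|\xi_t\|\le\|\ell_t-G_{t-1}(Z_t)\|+\sqrt h\,\Lambda\,(\rho_t+1/T).$$

Let $\tilde e_t=\ell_t-\tilde\ell_t$. Since $|F_t|\le h^2$, the update in round $t$ increases $\|\theta-\theta^*\|^2$ by at most
$$h^{-2}\big(2\langle\tilde e_t,\xi_t-\tilde e_t\rangle+\|\tilde e_t\|^2\big)\le h^{-2}\big(2\|\xi_t\|^2-\|\tilde e_t\|^2/2\big).$$
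Summing gives $\sum_t\|\tilde e_t\|^2\le2h^2\|\theta^*\|^2+4\sum_t\|\xi_t\|^2$. Clipping ensures $\|e_t\|\le\|\tilde e_t\|$, and the claim follows. ∎

Reference policies may leave the simplex, where multilinear costs can be exponentially large in $J$. We therefore extend costs in a different way.

**Lemma 6 (extension of costs).** *To each table $g:[K]^{J-1}\to\mathbb R$ one can associate a $C^1$ function $H_g$ on $(\mathbb R^K)^{J-1}$, linear in $g$, with the following properties. On mixed profiles, $H_g$ is the expectation of $g$. Moreover $H_g(0)=0$, and*
$$|\langle\nabla H_g(y),u\rangle|\le3\sqrt K\,\|g\|_\infty\sum_i\|u^i\|,\tag{5}$$
$$|\langle\nabla H_g(y)-\nabla H_g(y'),u\rangle|\lesssim JK^{3/2}\|g\|_\infty\max_i\|y^i-y'^i\|\sum_i\|u^i\|.\tag{6}$$

*Proof.* Let $\mathcal B$ be the $\ell_1$-ball of radius $1+1/J$ in $\mathbb R^K$, and let $\sigma=1/(JK)$. Let $\zeta\in\mathbb R^K$ have independent coordinates with density $\frac{15}{16\sigma}(1-s^2/\sigma^2)_+^2$, and let $f$ be its joint density. Define
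$$\chi(y)=\mathbb E\,\mathrm{Proj}_{\mathcal B}(y+\zeta).$$
This map is $1$-Lipschitz and takes values in $\mathcal B$. Since $\zeta$ is centred and $\|\zeta\|_1\le1/J$, we have $\chi(y)=y$ whenever $\|y\|_1\le1$.

The Jacobian of the projection has operator norm at most $1$ almost everywhere. Hence
$$\|D\chi(y)-D\chi(y')\|_{\rm op}\le\int|f(x-y)-f(x-y')|\,dx\le\mathbb E\,|\langle\nabla\ln f(\zeta),y-y'\rangle|\le\sqrt{10}\,JK\,\|y-y'\|.$$
The last step holds because the coordinates of $\nabla\ln f(\zeta)$ are independent and centred, with variance $10/\sigma^2$.

Set $H_g(y)=\sum_{\mathbf a}g(\mathbf a)\prod_i\chi(y^i)[a^i]$. The multilinear form of $g$ is bounded by $\|g\|_\infty$ times the product of the $\ell_1$-norms of its arguments, and $(1+1/J)^J\le3$. The derivative $\langle\nabla H_g(y),u\rangle$ is the sum over $i$ of this form with $i$-th argument $D\chi(y^i)u^i$. That argument has $\ell_1$-norm at most $\sqrt K\|u^i\|$, which gives (5).

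For (6), pass from $y$ to $y'$ one argument at a time in the $i$-th term. Changing argument $i$ costs at most $3\sqrt{10}\,JK^{3/2}\|g\|_\infty\|y^i-y'^i\|\|u^i\|$. Changing any other argument $l$ costs at most $3K\|g\|_\infty\|y^l-y'^l\|\|u^i\|$. ∎

## B Proofs.

### Proof of Proposition 1.

Group the rounds by state and use linearity of expectation. For $\nu=\hat\nu_T$, the sum in the definition of equilibrium equals $\sum_t\langle\ell^j_t,w^j_t-\pi(Z_t)\rangle$, which is at most $\mathcal R^j_T$.

Next let $\nu$ have marginals $\nu^j\in\Pi$. Averaging the smoothness inequality over independent $\mathbf a\sim\mathbf w_t$ and $\mathbf a_\star\sim\nu(Z_t)$ gives
$$\sum_tC(\mathbf w_t,Z_t)-\sum_j\mathcal R^j_T\le\sum_{t,j}\langle\ell^j_t,\nu^j(Z_t)\rangle\le\delta\sum_tC(\nu(Z_t),Z_t)+\mu\sum_tC(\mathbf w_t,Z_t).$$
Rearrange and take the infimum over $\nu$. ∎

### Proof of Proposition 2.

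Write $d_t=y_t-w_t$ and $a_t=\|v_t\|^2+\|e_t\|^2$. For a phase $P$, let $U_P=4K+\sum_{t\in P}a_t$.

*Part (a).* For $u\in\Delta_K$, optimality of the projection gives $\langle\lambda_td_t-\hat\ell_t,w_t-u\rangle\ge0$. Since $\lambda_td_t-\hat\ell_t=v_t-\ell_t$,
$$\langle\ell_t,w_t-u\rangle\le\langle v_t,y_t-u\rangle-\langle v_t,d_t\rangle .$$
Moreover,
$$\langle v_t,d_t\rangle=\frac{\langle v_t,v_t-e_t\rangle}{\lambda_t}\ge\frac{\|v_t\|^2-\|e_t\|^2}{2\lambda_t}=\sqrt{B_t}\;\frac{a_t-2\|e_t\|^2}{\sqrt{U_t}} .$$

Within a phase, concavity of the square root gives $\sum_{t\in P}a_t/\sqrt{U_t}\ge2\sqrt{U_P}-4\sqrt K$. Since $\|e_t\|^2\le4K$, we have $U_t\ge\sum_{s\in P,\,s\le t}\|e_s\|^2$. So (3) gives $\sum_{t\in P}\|e_t\|^2/\sqrt{U_t}\le2\sqrt E$.

The value $B_P$ at least doubles from one phase to the next, so $\sum_P\sqrt{B_P}\le3.5\sqrt{B_T}$. Combining these bounds with Lemma 4 and $V_P\le U_P$, we obtain for every $\pi\in\Pi$

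$$\sum_t\langle\ell_t,w_t-\pi(Z_t)\rangle\le1+14\sqrt{B_T}\,\big(\sqrt K+\sqrt E\big)-\sum_P\sqrt{B_PU_P}.\tag{7}$$

Lemma 3 gives $B_T\lesssim h^5(M_T+L^j_T)$, which proves (a).

*Part (c).* The left side of (7) is at least $-2T$, while $E\le4KT$ and $B_T\lesssim h^5T$. Hence every $U_P$, and therefore every $\|v_t\|^2$, is bounded by a fixed polynomial in $KT$. In particular $\ln U_P\lesssim h$. Since $\psi_\omega\le8$, Lemma 1 gives $\|p_\omega\|_D\lesssim h^2$ for every unit.

By Lemma 2(a) and (b),
$$\sum_\omega\psi_\omega(z)\le1+8\sum_kr_k\le10,$$
$$\sum_\omega|\psi_\omega(z)-\psi_\omega(z')|\le\sum_{k=1}^{h-1}8r_{k-1}\Big(\frac{4h}{r_k}+\frac{4h}{r_{k-1}}\Big)\rho(z,z')\lesssim h^3\rho(z,z').$$
The weights do not depend on time, and a unit outputs zero before its creation. So (c) follows from the triangle inequality and the bounds $\|p_\omega\|_D\lesssim h^2$ and $\|p_{\omega,t}\|\le\sqrt h$.

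*Part (b).* We have $\|d_t\|^2=\|v_t-e_t\|^2/\lambda_t^2\le8B_ta_t/U_t$. We also have $\|d_t\|^2\le(10\sqrt h+1)^2\le8B_t$. Since $\min\{1,x\}\le2\ln(1+x)$ for $x\ge0$,
$$\sum_t\|d_t\|^2\le\sum_P16B_P\ln\frac{U_P}{4K}\lesssim hB_T\lesssim h^6(M_T+L^j_T).$$
Finally, $\|y_t-Y_{t-1}(Z_t)\|\lesssim h^{7/2}\rho_t$ by (c). ∎

### Proof of Proposition 3.

Fix an agent $j$. Let $\mathbf Y_t(z)=(Y^i_t(z))_{i\ne j}$ collect the reference policies of the opponents, and let $g_{a,z}=c^j(a,\cdot,z)$. Define
$$G_t(z)[a]=H_{g_{a,z}}(\mathbf Y_t(z)).$$
Then $G_0=0$. We check the hypotheses of Lemma 5 one coordinate $a$ at a time.

By (5) and Proposition 2(c), every table $g$ satisfies
$$\|H_g(\mathbf Y(z))\|_D\le3\sqrt K\,\|g\|_\infty\sum_{i\ne j}\|Y^i(z)\|_D\lesssim J\sqrt K\,h^2\|g\|_\infty .\tag{8}$$
This bounds $\|G(z)[a]\|_D$.

Now take two states $z,z'$, and write $g=g_{a,z}$ and $g'=g_{a,z'}$. Then
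$$G(z)[a]-G(z')[a]=H_{g-g'}(\mathbf Y(z))+f,\qquad f_t=H_{g'}(\mathbf Y_t(z))-H_{g'}(\mathbf Y_t(z')).$$
By (8) and Assumption 1, the first term has dyadic variation $\lesssim J\sqrt Kh^2\rho(z,z')$.

For the second term, fix $t$. Put $u=\mathbf Y_t(z)-\mathbf Y_{t^-}(z)$ and $y(s)=\mathbf Y_{t^-}(z)+su$ for $s\in[0,1]$. Define $u'$ and $y'(s)$ in the same way at $z'$. Then
$$f_t-f_{t^-}=\int_0^1\Big[\langle\nabla H_{g'}(y(s))-\nabla H_{g'}(y'(s)),u\rangle+\langle\nabla H_{g'}(y'(s)),u-u'\rangle\Big]ds .$$
Proposition 2(c) gives $\max_i\|y^i(s)-y'^i(s)\|\lesssim h^{7/2}\rho(z,z')$. Hence, by (5) and (6),
$$|f_t-f_{t^-}|\lesssim JK^{3/2}h^{7/2}\rho(z,z')\sum_i\|u^i\|+\sqrt K\sum_i\|u^i-u'^i\| .$$
Taking the Euclidean norm over $t$ and using Proposition 2(c) again,
$$\|f\|_D\lesssim JK^{3/2}h^{7/2}\rho(z,z')\sum_i\|Y^i(z)\|_D+\sqrt K\sum_i\|Y^i(z)-Y^i(z')\|_D\lesssim J^2K^{3/2}h^{11/2}\rho(z,z').$$
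Collecting the $K$ coordinates costs a factor $\sqrt K$. So Lemma 5 applies with $\Lambda\lesssim(JK)^2h^{11/2}$.

It remains to bound the residual. Since $\ell^j_t[a]=H_{g_{a,Z_t}}((w^i_t)_{i\ne j})$, inequality (5) gives
$$\|\ell^j_t-G_{t-1}(Z_t)\|\le3K\sum_{i\ne j}\|w^i_t-Y^i_{t-1}(Z_t)\| .$$
By Cauchy–Schwarz and Proposition 2(b), the squares of these terms sum to $\lesssim(JK)^2h^7(M_T+\overline L_T)$. Lemmas 3 and 5 now give
$$E\lesssim(JK)^4h^{15}(M_T+L^j_T)+(JK)^2h^7(M_T+\overline L_T).$$
This proves the proposition, and with it Theorem 1. ∎

### Proof of Corollary 1.

For $r\in(0,1)$, we have $N([0,1]^d,r)=\lceil1/r\rceil^d\le(2/r)^d$. Hence $M_T\le\int_0^12r\min\{T,(2/r)^d\}\,dr$. For $d=1$ this is at most $4$. Splitting the integral at $r=2T^{-1/d}$ gives $M_T\le4+4\ln T$ for $d=2$, and $M_T\le12T^{1-2/d}$ for $d\ge3$. Apply Theorem 1. ∎

### Proof of Theorem 2.

Let $\kappa=1+\ln K$ and $\eta=\eta_0/\sqrt J$, where $\eta_0\le1/4$ is an absolute constant fixed below. We first define a static learner. Its multiplicative correction and its Hellinger analysis follow Soleymani and Piliouras (2026), and its decreasing rate is in the spirit of Ha and Luo (2026).

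On inputs $\ell_1,\ell_2,\ldots\in[-1,1]^K$, with $\ell_0=0$ and $\alpha_1=\eta/4$, the learner outputs $x_s\in\Delta_K$ given by
$$p_s\propto\exp\Big(-\alpha_s\sum_{s'<s}\ell_{s'}\Big),\qquad x_s[a]=p_s[a]f_s[a],\qquad f_s[a]=1-\eta\big(\ell_{s-1}[a]-\langle p_s,\ell_{s-1}\rangle\big).$$
The rate is updated by
$$\frac1{\alpha_{s+1}}=\frac1{\alpha_s}+\frac{\eta\sigma_s^2}{4\kappa},\qquad\sigma_s^2=\mathrm{Var}_{a\sim p_s}(\ell_s[a])\le1 .$$

**Algorithm 2.** Keep one copy of this learner for each state. In round $t$, play the current output of the copy of $\hat Z^j_t$. Then feed $\ell^j_t$ to the copy of $Z_t$.

Let $\mathsf H(p,q)=\|\sqrt p-\sqrt q\|$. Recall that $\|p-q\|_1\le2\mathsf H(p,q)$, and that $\mathsf H^2$ is subadditive over product distributions. For a copy that receives $n$ inputs, put $\varepsilon_s=\|\ell_s-\ell_{s-1}\|_\infty$ and $\mathcal E=\sum_{s\le n}\varepsilon_s^2$.

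*Step 1: regret of one copy.* Let
$$\Gamma_s(\alpha)=-\frac1\alpha\ln\Big(\frac1K\sum_a\exp\Big(-\alpha\sum_{s'\le s}\ell_{s'}[a]\Big)\Big).$$
This is nonincreasing in $\alpha$, by the power mean inequality. From $\exp(x)\le1+x+x^2$ for $|x|\le1$, we get $\langle p_s,\ell_s\rangle\le\Gamma_s(\alpha_s)-\Gamma_{s-1}(\alpha_s)+\alpha_s\sigma_s^2$. Since $\alpha_s$ is nonincreasing, summing shows that for each action $a$,
$$\sum_s\big(\langle p_s,\ell_s\rangle-\ell_s[a]\big)\le\frac{\ln K}{\alpha_n}+\sum_s\alpha_s\sigma_s^2\le\frac{4\kappa}\eta+\frac\eta2\sum_s\sigma_s^2 .$$
Moreover,
$$\langle x_s-p_s,\ell_s\rangle=-\eta\,\mathrm{Cov}_{p_s}(\ell_{s-1},\ell_s)\le-\eta\sigma_s^2+\eta\sigma_s\varepsilon_s\le\frac\eta2(\varepsilon_s^2-\sigma_s^2).$$
Hence the regret of $(x_s)$ is at most $4\kappa/\eta+\eta\mathcal E/2$.

*Step 2: movement of one copy.* Write $p=p_s$, $\alpha=\alpha_{s+1}$ and
$$\gamma=1-\frac{\alpha_{s+1}}{\alpha_s}=\frac{\alpha\eta\sigma_s^2}{4\kappa}\le\frac{\alpha\sigma_s}{4\kappa}.$$
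The vector $\sqrt{p_{s+1}}$ is the Euclidean normalization of
$$u=p^{(1-\gamma)/2}\exp\big(-\alpha(\ell_s-\langle p,\ell_s\rangle)/2\big).$$
Using $A-1\le A\ln A$ with $A=p[a]^{-\gamma/2}$,
$$\mathsf H(p_{s+1},p_s)\le2\|u-\sqrt p\|\le2\gamma\Big(\sum_ap[a]^{1-\gamma}\ln^2p[a]\Big)^{1/2}+2\alpha\sigma_s .$$
The inner sum is $\lesssim\kappa^2$. Indeed $\gamma\le1/(4\kappa)$, so a term with $p[a]\ge K^{-2}$ is $\lesssim\kappa^2p[a]$, and any other term is $\lesssim p[a]^{1/2}\le1/K$. Therefore
$$\sum_s\mathsf H^2(p_{s+1},p_s)\lesssim\sum_s\alpha_s\alpha_{s+1}\sigma_s^2=\frac{4\kappa}\eta\sum_s(\alpha_s-\alpha_{s+1})\le\kappa .$$
Also $f_s[a]\in[1/2,3/2]$ and $\|f_{s+1}-f_s\|_\infty\le\eta(2\varepsilon_s+\|p_{s+1}-p_s\|_1)$. Thus $\mathsf H(x_{s+1},x_s)\lesssim\mathsf H(p_{s+1},p_s)+\eta\varepsilon_s$. For an absolute constant $C_0$ that does not depend on $\eta_0$,
$$\sum_{s<n}\mathsf H^2(x_{s+1},x_s)\le C_0(\kappa+\eta^2\mathcal E).$$

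*Step 3: the game.* Fix a state $z$ and index its visits by $s$. Call a visit *bad* if some agent mispredicts, and let $n_z$ be the number of bad visits. If neither visit $s-1$ nor visit $s$ is bad, every agent plays from its copy of $z$ at both. Then
$$(\varepsilon^j_s)^2\le4\sum_{i\ne j}\mathsf H^2(x^i_s,x^i_{s-1}).$$
In all cases $(\varepsilon^j_s)^2\le4$, and $\varepsilon_1^j\le1$. Let $\mathcal E_z$ be the largest value of $\mathcal E$ among the agents' copies of $z$. Step 2 gives
$$\mathcal E_z\le1+8n_z+4C_0J\kappa+4C_0\eta_0^2\,\mathcal E_z .$$
Choose $\eta_0$ with $4C_0\eta_0^2\le1/2$. Then $\mathcal E_z\lesssim J\kappa+n_z$, and by Step 1 each copy of $z$ has regret $\lesssim\sqrt J\kappa+n_z/\sqrt J$.

Agent $j$ plays the output of the copy of $Z_t$ in all but $L^j_T$ rounds, and each exception adds at most $2$ to its regret. Sum over $z$ and use $\sum_zn_z\le\sum_iL^i_T$. ∎

### Proof of Theorem 3.

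Let $f:\mathcal Z\to[-1/2,1/2]$ be $1$-Lipschitz. Consider the game in which agent 1 pays $f(z)$ for action 1 and $-f(z)$ for every other action, while the other agents pay nothing. It satisfies Assumption 1. The policy $(\frac12-f,\frac12+f,0,\dots,0)$ lies in $\Pi$ and has cost $-2f^2$. Hence

$$\mathcal R^1_T\ge\sum_t\big[(2w^1_t[1]-1)f(Z_t)+2f(Z_t)^2\big].\tag{9}$$

We draw the instance at random. Some realization then attains at least the average bound.

*(a)* Take $N=N^*(r)$ points $z_1,\dots,z_N$ that are more than $r$ apart, and independent uniform signs $s_2,\dots,s_N$. Set
$$f(z)=\sum_{i\ge2}s_i\,\big(r/2-\rho(z,z_i)\big)_+ .$$
The summands are $1$-Lipschitz and have disjoint supports. If $z$ and $z'$ lie in the supports of two different summands $i$ and $i'$, then
$$|f(z)-f(z')|\le r-\rho(z,z_i)-\rho(z',z_{i'})\le\rho(z,z').$$
So $f$ is $1$-Lipschitz.

Present $z_2,\dots,z_N$ once each, and then $z_1$, where $f$ vanishes, in all remaining rounds. When $z_i$ is presented with $i\ge2$, the value $f(z_i)=s_ir/2$ is independent of everything observed so far. So the right side of (9) has expectation $(N-1)r^2/2$.

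Let $S=\sup_rr^2(N^*(r)-1)$. Splitting the integral at $r=T^{-1/2}$,
$$M^*_T-1\le\int_0^12r\min\{T,S/r^2\}\,dr\le1+S\ln T .$$
This proves the second claim.

*(b)* Let $\rho(z,z')=r$ and $f=(\rho(\cdot,z)-\rho(\cdot,z'))/2$. Every prediction equals $z$. In the first $n$ rounds, the states are independent and uniform on $\{z,z'\}$. Afterwards they equal $z$. Then $M_T\le2$ and $\overline L_T\le nr^2$. Each of the first $n$ terms of (9) has expectation $r^2/2$. Later terms occur only if $r=1$, and they are then nonnegative because $|f(z)|=1/2$. ∎
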